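# The Optimal Trade-off Between Samples and Time in Learning Bayesian Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenner and Sontag proposed that learning the structure of a Bayesian network should become computationally easier as the sample grows, and supported the proposal with experiments. We determine the rate at which this happens. Consider binary networks on $n$ vertices with bounded in-degree and edges of constant strength. Let $\lambda$ be the smallest conditional mutual information that must be detected to tell a collider from a non-collider. Once the sample size $N$ is statistically sufficient, the optimal running time is $\exp(n\,e^{-\Theta(N\lambda)})$, up to polynomial factors. The upper bound is attained by an algorithm that is not told $\lambda$. The lower bound holds for every algorithm under the randomized Exponential Time Hypothesis, even if the skeleton is given. Consequently, recovering an identifiable network in time $T$ takes $\Theta(\log n+\lambda^{-1}\log(n/\log T))$ samples, for time budgets ranging from polynomial to exponential.

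## 1. Introduction

A Bayesian network is a pair $(G,P)$, where $G$ is a directed acyclic graph (DAG) on $n$ random variables and

$$P(x)=\prod_i P\big(x_i\mid x_{\mathrm{Pa}_G(i)}\big).$$

We assume that $G$ is a **perfect map**: the conditional independences of $P$ are exactly those implied by $G$. The learner receives a sequence $\omega_N$ of $N$ independent, fully observed samples.

The data determine $G$ only up to equivalence. A path $A-C-B$ with $A,B$ nonadjacent is an **unshielded triple**, and $C$ is a **collider** on it if $A\to C\leftarrow B$. Two DAGs are equivalent exactly when they have the same skeleton and the same colliders on unshielded triples [VP90]. So there are two things to learn, and the statistical evidence for them can have very different strengths.

The two classical approaches respond differently to this. Constraint-based methods such as PC [SGS00] decide each triple by independence tests. They are fast, but their guarantees require every test to be right. Score-based methods judge whole graphs. They can succeed with far less data, but they face a hard search problem.

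Brenner and Sontag [BS13, BS15] combined the approaches in their SparsityBoost score. Assuming only that the edges are strong, they proved that with polynomially many samples its maximizer has no false edges and is close to $P$. Their main motivation, however, was computational: they wanted a score that gets easier to maximize as $N$ grows. Their evidence for this was experimental. We ask how much time additional data can save, for any score and any algorithm.

### 1.1 A search guided by orientation tests

Our algorithm learns the skeleton and then tests each unshielded triple. It allows for errors by trying all ways of overruling the tests at $0,1,2,\dots$ vertices, and stops at the first DAG that fits the data. Enlarging the sample reduces the number of vertices that must be overruled, and this number controls the exponent of the running time.

The harder half of the paper shows that nothing is essentially faster. We construct networks in which a satisfying assignment of a formula is recorded in a few orientations, and those orientations are concealed among the errors of the tests.

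### 1.2 Description of the results

The governing parameter is the **orientation strength** $\lambda$, defined in Section 2.1. It plays no role in the sample bounds of [BS15]. With the other parameters held constant, Theorems 1 and 2 place the optimal running time between

$$\exp\big(n\,e^{-K'N\lambda}\big)\qquad\text{and}\qquad \mathrm{poly}(n,N)\cdot\exp\big(Kn\,e^{-cN\lambda}\big)$$

for $1\le N\lambda\le c'\log n$. Thus each batch of $O(1/\lambda)$ further samples halves the exponent, and no algorithm sustains a faster rate.

For exact recovery, exponential time needs only $\Theta(\log n)$ samples, while polynomial time needs $\Theta(\lambda^{-1}\log n)$. The second figure is the usual requirement of constraint-based methods. Their dependence on orientation strength is therefore shared by every efficient method. Corollary 3 gives the whole curve between these two ends.

**Relation to earlier results.** The two ends correspond to known algorithms [KB07, RU18]. To our knowledge, neither the intermediate rates nor a matching computational lower bound was known. Section 3.1 gives details and credits the ideas we borrow.

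## 2. Sample Complexity Under a Time Budget

### 2.1 Notation and preliminaries

Variables take values $\pm1$, and logarithms are natural. We write $H(p\|q)$ for KL-divergence and $\tau(A,B|S)$ for conditional mutual information under $P$. Hats denote empirical quantities. The family $\mathcal G^d$ consists of the DAGs with in-degree at most $d$.

**Edge strength and orientation strength.** A set $S$ avoiding $A,B$ is **misleading** for an unshielded triple $A-C-B$ if either $C$ is a collider and $C\in S$, or $C$ is a non-collider and $C\notin S$. Accepting such a set as a separator of $A$ and $B$ would classify the triple wrongly.

**Definition 1.** The class $\mathcal N(d,m,\epsilon,\lambda)$ consists of the networks $(G,P)$ in which $G\in\mathcal G^d$ is a perfect map for $P$ and:

1. every assignment to at most $d+2$ variables has probability at least $1/m$;
2. $\tau(A,B|S)\ge\epsilon$ whenever $A,B$ are adjacent and $|S|\le d$;
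3. $\tau(A,B|S)\ge\lambda$ whenever $|S|\le d$ and $S$ is misleading for some triple $A-C-B$.

The first two conditions follow [BS15], with two small differences. Their $m$ concerns sets of size $d$. Their edge strength maximizes over the values of $S$ where ours averages, which changes it by a factor of at most $m$. The third condition is a quantitative form of orientation-faithfulness [RSZ06, URBY13]. Every perfect map satisfies it for some $\lambda>0$.

**What the learner must return.** The **local statements** of a DAG $G'$ are the triples $(A,B,\mathrm{Pa}_{G'}(B))$ in which $A\ne B$ is neither a parent nor a descendant of $B$.

**Definition 2.** A DAG $G'$ is **$\zeta$-adequate** if $\mathrm{Skel}(G')\subseteq\mathrm{Skel}(G)$ and $\tau(A,B|S)\le\zeta$ for each of its local statements. The network is **$\zeta$-identifiable** if every $\zeta$-adequate DAG is equivalent to $G$.

The goal in [BS15] is a DAG $G'$ with no false edges and $H(P\|p_{G',P})\le\zeta$, where $p_{G',P}$ is the closest distribution to $P$ that factors according to $G'$. Such a DAG is $\zeta$-adequate. Indeed, in any topological order, this divergence is the sum over $B$ of the information between $B$ and its predecessors given its parents. For a given local statement we can choose the order so that $A$ precedes $B$. Lower bounds for finding an adequate DAG therefore apply both to their goal and to exact recovery.

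**Results used without proof.**

- **(F1)** An edge $A\to B$ is *covered* if $\mathrm{Pa}(B)=\mathrm{Pa}(A)\cup\{A\}$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are joined by such reversals [Chi95]. In particular, $\mathcal G^d$ is closed under equivalence.
- **(F2)** Given a skeleton and a list of unshielded triples, one can find in polynomial time a DAG with that skeleton and exactly those colliders, if one exists [DT92].
- **(F3)** A DAG is a perfect map for almost every choice of its conditional probability tables [Mee95].
- **(F4)** The randomized Exponential Time Hypothesis (**rETH**) asserts that, for some $\gamma_0>0$, 3-SAT on $v$ variables has no randomized algorithm with running time $O(2^{\gamma_0v})$. It implies that, for some $\gamma>0$, no randomized algorithm finds the solution of a *uniquely* satisfiable 3-CNF with $M$ clauses in time $O(e^{\gamma M})$.

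For (F4), the passage to unique solutions is due to [CIKP08]. The passage from variables to clauses is the sparsification lemma [IPZ01]. That lemma writes a formula as a disjunction of sparse formulas on the same variables, so it preserves the property of having at most one solution.

### 2.2 Concentration of conditional mutual information

Put $L=2^{d+5}m^2$ and $c_0=1/(2L^2)$. For $|S|\le d$, call $(A,B,S)$ **$\eta$-accurate** if every cell of its empirical contingency table is within $\sqrt\eta/(2L)$ of the true probability.

**Lemma 1.** *Assume condition 1 of Definition 1. A fixed triple fails to be $\eta$-accurate with probability at most $2^{d+3}e^{-c_0N\eta}$. For an $\eta$-accurate triple,*

$$\tau=0\ \Longrightarrow\ \hat\tau\le\frac{\eta}{4L},\qquad\qquad \tau\ge\eta\ \Longrightarrow\ \hat\tau\ge\frac{3\eta}{4L}.$$

*Proof.* The first claim follows from Hoeffding's inequality and a union bound over the cells.

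Let $p,q$ be the true and empirical tables, and put $u=\|p-q\|_\infty$. Conditional mutual information is the minimum divergence to a conditionally independent table. Divergence is at most $\chi^2$-distance. So $\tau=0$ gives $\hat\tau\le H(q\|p)\le 2^{d+2}mu^2\le Lu^2$.

Now let $r$ attain the minimum for $q$, and put $v=\|p-r\|_\infty$. Pinsker's inequality gives $v^2\le2u^2+\hat\tau$. If $v\le1/(2m)$, then $\tau\le H(p\|r)\le2^{d+3}mv^2$. Otherwise $\tau\le\log2\le4m^2v^2$. In both cases $\tau\le L(\hat\tau+u^2)$. Substituting $u^2\le\eta/(4L^2)$ gives the two implications. ∎

A triple **passes at level $\eta$** if $\hat\tau\le\eta/(2L)$.

### 2.3 Statement of the trade-off

**Theorem 1 (upper bound).** *Fix $d,m$. There are constants $c,K>0$ and an algorithm, given $\omega_N$ and $\epsilon,\zeta,\delta\in(0,1)$ but not $\lambda$, with the following guarantees on $\mathcal N(d,m,\epsilon,\lambda)$. Each holds with probability at least $1-\delta$.*

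*(a) If $N\ge K(\epsilon^{-1}+\zeta^{-1})\log(n/\delta)$, it returns a $\zeta$-adequate $G'\in\mathcal G^d$ with the true skeleton, in time*

$$\mathrm{poly}(n,N)\cdot\exp\big(K\delta^{-1/2}\,n\,e^{-cN\lambda}\big).\tag{1}$$

*(b) If $N\ge K(\epsilon^{-1}+n^2\zeta^{-2})\log(n/\delta)$, then with a different stopping rule it returns a network $(G',Q)$ with $G'\in\mathcal G^d$, the true skeleton, and $H(P\|Q)\le\zeta$, in time (1).*

Part (b) gives the guarantee of [BS15] with the same polynomial dependence on $n$ and $\zeta$.

**Theorem 2 (lower bound).** *Fix $d\ge6$. There are $m_0,\epsilon_0,\lambda_0>0$ such that the following holds for all $m\ge m_0$ and $0<\epsilon,\zeta\le\epsilon_0$. Let $n^{-O(1)}\le\lambda(n)\le\lambda_0$, and let $t(n)$ be a nondecreasing sequence of positive integers, both computable in time $\mathrm{poly}(n)$. Consider randomized learners that are given $\lambda$, the true skeleton, and $N\le t/\lambda$ samples.*

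*(a) Assume rETH. There are $c',K'>0$, independent of $\lambda$ and $t$, such that if $t\le c'\log n$ for large $n$, then no learner with running time $\exp(ne^{-K't})$ does the following for all large $n$: recover the equivalence class of every $\zeta$-identifiable network in $\mathcal N(d,m,\epsilon,\lambda)$ with probability $2/3$.*

*(b) Assume only $\mathsf{NP}\ne\mathsf{RP}$. There is $c'>0$ such that if $t\le c'\log n$ for large $n$, then no polynomial-time learner finds a $\zeta$-adequate DAG for every network in $\mathcal N(d,m,\epsilon,\lambda)$ with probability $2/3$.*

*Both parts hold already for skeletons of maximum degree 9.*

**Corollary 3 (the trade-off).** *Assume rETH. Fix $d,m,\epsilon,\zeta$ and $\lambda(n)$ as in Theorem 2. Let the time budget satisfy $n^{a}\le T(n)\le e^{n/a}$, where $a$ is a sufficiently large constant and $n/\log T(n)$ is nondecreasing and efficiently computable. The number of samples needed to recover the $\zeta$-identifiable networks of $\mathcal N(d,m,\epsilon,\lambda)$ in time $T$, with probability $2/3$, is*

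$$\Theta\!\left(\log n+\frac1\lambda\log\frac{n}{\log T}\right).$$

*The lower bound means that no learner using a sufficiently small multiple of this quantity succeeds for all large $n$.*

### 2.4 Proof of the upper bound

In this section $K$ denotes constants that depend only on $d,m$.

Join $A$ and $B$ unless some $(A,B,S)$ with $|S|\le d$ passes at level $\epsilon$. With probability $1-\delta/4$, all these triples are $\epsilon$-accurate. In that case the result is $\mathrm{Skel}(G)$, because a nonadjacent pair is separated by the parents of one of its members.

A **guess** consists of a vertex set $U$ and, for each $A\in U$, a set $\pi(A)$ of at most $d$ neighbors of $A$. Put $\mathcal S(A)=\{\pi(A)\}$ for $A\in U$. For $A\notin U$, let $\mathcal S(A)$ contain all sets of at most $d$ neighbors of $A$. The guess classifies each unshielded triple $A-C-B$ as follows.

- If $C\in U$, declare a collider exactly when $A,B\in\pi(C)$.
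- If $C\notin U$, choose $S\in\mathcal S(A)\cup\mathcal S(B)$ minimizing $\hat\tau(A,B|S)$, and declare a collider exactly when $C\notin S$.

By (F2) we find a DAG in $\mathcal G^d$ with these colliders, or discard the guess. The algorithm tries guesses in order of increasing $|U|$ and returns the first DAG accepted by its stopping rule.

**Proposition 1.** *Run on the true skeleton, with probability at least $1-\delta/4$ the search produces a DAG equivalent to $G$ within $\exp(K\delta^{-1/2}ne^{-cN\lambda})$ guesses.*

*Proof.* Put $D=\exp(c_0N\lambda/(d+3))$, and call a vertex a *hub* if its degree exceeds $D$. There are at most $2dn/D$ hubs. A hub may have too many candidate separators for all their tests to be accurate, so we guess its parents. Let $\mathcal S_0$ be the families $\mathcal S$ obtained by guessing the true parents of the hubs. These families do not depend on the data, and each has at most $(2D)^d$ members.

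Call a non-hub $C$ *unlucky* if $(A,B,S)$ fails to be $\lambda$-accurate for some unshielded triple $A-C-B$ and some $S\in\mathcal S_0(A)\cup\mathcal S_0(B)$. By Lemma 1 this has probability at most

$$D^2(2D)^d\cdot2^{d+3}D^{-(d+3)}\le K/D.$$

Let $U$ consist of the hubs and the unlucky vertices, and let $\pi=\mathrm{Pa}_G$. By Markov's inequality, with probability $1-\delta/4$,

$$|U|\le k:=\min\{n,\ Kn/(\delta D)\}.$$

This guess classifies all triples centered in $U$ correctly. Suppose $C\notin U$. We have $\mathrm{Pa}_G(A)\in\mathcal S(A)\subseteq\mathcal S_0(A)$, and likewise for $B$. So all the sets compared give $\lambda$-accurate triples, and one of them has $\tau=0$. By Lemma 1 no misleading set attains the minimum, and the triple is classified correctly.

It remains to count guesses. With $x=k/n\le1$,

$$\sum_{|U|\le k}\prod_{A\in U}(1+\deg A)\le x^{-k}\prod_A\big(1+x(1+\deg A)\big)\le(n/k)^ke^{(2d+1)k}.$$

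Each $\pi(A)$ has at most $(1+\deg A)^d$ values, so the number of guesses with $|U|\le k$ is at most the $d$th power of this bound. Its logarithm is at most $K\sqrt{kn}$. This proves the claim with $c=c_0/(2d+6)$. ∎

*Proof of Theorem 1(a).* Accept a DAG if all its local statements pass at level $\eta=\min(\epsilon,\zeta)$. With probability $1-\delta/4$, all triples with $|S|\le d$ are $\eta$-accurate. By Lemma 1, every DAG equivalent to $G$ is then accepted, and every accepted DAG is $\zeta$-adequate. Proposition 1 bounds the time. ∎

Part (b) needs a stopping rule that certifies a global divergence. For a distribution $Q$, let $\Delta(Q)$ be the largest value of $|P(E)-Q(E)|$, where $E$ ranges over assignments to at most $d+1$ variables. The next lemma is proved in Section 2.8.

**Lemma 2.** *Let $Q$ be obtained by fitting empirical conditional probabilities on $G$. If $N\ge Kn^2\log(n/\delta)$, then $\Delta(Q)\le K\sqrt{\log(n/\delta)/N}$ with probability at least $1-\delta/8$.*

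*Proof of Theorem 1(b).* Put $\alpha=\zeta/(2^{d+4}n\log2m)$. With probability $1-\delta/8$, all empirical marginals on at most $d+1$ variables have error at most $\min(\alpha/2,1/(2m))$.

For a candidate $G'\in\mathcal G^d$, let $Q$ be its empirical fit. Each of $\log P$ and $\log Q$ is a sum of $n$ functions of at most $d+1$ variables, and each of these functions is bounded in absolute value by $\log2m$. Hence

$$H(P\|Q)+H(Q\|P)=\sum_x\big(P(x)-Q(x)\big)\log\frac{P(x)}{Q(x)}\le2^{d+2}n\log(2m)\,\Delta(Q).\tag{2}$$

Estimate the marginals of $Q$ to within $\alpha/2$ by simulation, allowing failure probability $\delta/(8j^2)$ for the $j$th candidate. This takes polynomial time, since $\log j=O(n)$. Accept if all these estimates are within $2\alpha$ of the empirical marginals of the data.

An accepted candidate has $\Delta(Q)\le3\alpha$, so $H(P\|Q)\le\zeta$ by (2). Reversing a covered edge leaves the empirical fit unchanged. By (F1) and Lemma 2, every DAG equivalent to $G$ therefore has $\Delta(Q)\le\alpha$ and is accepted. Proposition 1 again bounds the time. ∎

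### 2.5 The lower bound: a single switch

From now on, densities are taken relative to the uniform distribution. The symbol $\rho$ denotes a small positive rational constant, fixed in Lemma 5.

A **switch** has three **inputs** $v_1,v_2,v_3$ and a **core** $x_1,\dots,x_5$. Define

$$h_1=x_1-x_2,\qquad h_2=2x_3-x_4-x_5,\qquad h_3=x_4-x_5,$$

with supports $I_1=\{1,2\}$, $I_2=\{3,4,5\}$ and $I_3=\{4,5\}$. The core is a clique whose edges have weight $1$. For $i\in I_j$ there is an edge $v_j\to x_i$, whose weight is the coefficient of $x_i$ in $h_j$. The core is oriented by one of two orders:

$$\textbf{off}:\ 1,2,3,4,5,\qquad\qquad\textbf{on}:\ 3,4,5,1,2.$$

Each $I_j$ is an interval in both orders. Put

$$F(x\mid v)=\Big(1+\rho\sum_{i<k}x_ix_k\Big)\prod_{j=1}^3\big(1+\rho\,v_jh_j(x)\big).$$

**Lemma 3.** *$F$ is a conditional density of the core given the inputs, and it factors according to both orientations.*

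*Proof.* Let $Y$ be an initial segment of either order, and let $F_Y$ be the average of $F$ over the core variables outside $Y$. We claim that if $I_j\cap Y=\emptyset$, the factor containing $v_j$ can be dropped from this average.

For $j=1$, exchanging $x_1$ and $x_2$ negates $h_1$ and fixes the other factors. For $j=3$, exchange $x_4$ and $x_5$. For $j=2$, first drop the factor containing $v_3$, which is allowed because $I_3\subset I_2$. The remaining factors other than $1+\rho v_2h_2$ are symmetric in $x_3,x_4,x_5$, and $h_2$ averages to zero over permutations of these variables. This proves the claim. In particular $F_\emptyset=1$.

Let $i$ be the element following $Y$. The conditional density of $x_i$ is $f_i=F_{Y\cup\{i\}}/F_Y$. If $i\notin I_j$, the interval $I_j$ either lies in $Y$ or avoids $Y\cup\{i\}$. In the first case its factor cancels in the ratio. In the second case it can be dropped from both terms. So $f_i$ depends only on $x_i$ and its parents. ∎

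We now make the two states faintly distinguishable. In either state, replace $f_i$ by

$$f_i+\theta\rho\,x_iv_j\qquad\text{for }(i,j)=(1,1),\,(3,2),\,(4,3),$$

and increase the weights of these three edges by $\theta$. Call the resulting conditional densities of the core $F^{\rm off}_\theta$ and $F^{\rm on}_\theta$. Both equal $F$ at $\theta=0$.

Write $w_{AC}$ for edge weights. For a common neighbor $C$ of a nonadjacent pair $A,B$, put $\phi_C=w_{AC}w_{CB}$. Inside a switch, the nonadjacent pairs that have a common neighbor are:

- $(v_j,x_i)$ with $i\notin I_j$, whose common neighbors are the $x_k$ with $k\in I_j$;
- $(v_2,v_3)$, whose common neighbors are $x_4$ and $x_5$.

Call these pairs **balanced**. Inspection of the $h_j$ gives the following property.

> **(B)** In either state, the common neighbors of a balanced pair are all colliders or all non-colliders. Their values $\phi_C$ sum to $\pm\theta$. At $\theta=0$, every nonempty proper subset of these values has nonzero sum.

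### 2.6 The lower bound: networks on $n$ variables

**Wires.** We connect switches by directed paths that carry no information. A **terminal** is a switch input or an auxiliary vertex. A **wire** from a vertex $s$ to a terminal $v$ consists of four new inner vertices and the paths

$$s\to y_1\to y_2\to v,\qquad s\to y_3\to y_4\to v.$$

All its edges have weight $1$, except that $y_4\to v$ has weight $-1$. Each inner vertex and each terminal $A$ has conditional density $1+\rho X_A\sum_{B\in\mathrm{Pa}(A)}w_{AB}X_B$.

Let $W_v$ be the product of the conditional densities of $v$ and of the inner vertices of all wires into $v$. On each wire, both $y_2$ and $y_4$ have conditional mean $\rho^2X_s$ given $X_s$. Their contributions to $v$ cancel, so

$$\text{the average of }W_v\text{ over its inner vertices is identically }1.\tag{3}$$

**The layout of a formula.** Let $\Phi$ be a 3-CNF with $M$ clauses, in which every variable occurs. Choose integers $1\le b\le M$ and $R\ge1$. Split the clauses into $k=\lceil M/b\rceil$ blocks of size at most $b$. An **option** for a block is an assignment to its variables that satisfies its clauses. We may assume that every block has an option.

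Create $R$ switches for each option of each block, and make the following connections.

1. Arrange the switches of each block in a cycle. Connect $x_3$ of each switch to $v_1$ of the next.
2. In each switch, connect $x_3$ to $v_3$, and connect a private auxiliary **root** to $v_2$.
3. For each literal made true by some option, create an auxiliary **junction**. Connect to it the vertex $x_1$ of every switch whose option makes the literal true. Connect it to $v_3$ of every switch whose option makes the literal false.

Replace any fan-in or fan-out above two by a binary tree of further junctions, and realize every connection by a wire. For an absolute integer constant $K_1$, the graph has at most $K_1M8^bR$ vertices. We may pad it with isolated terminals.

A choice $z$ of on/off states gives a directed graph $G_z$. Its skeleton $\Gamma$ does not depend on $z$. Its degrees are at most 9 and its in-degrees at most 6.

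The ends of a wire are nonadjacent, so no cycle of length at most four in $\Gamma$ contains an inner vertex. Consequently, a nonadjacent pair that is not balanced has at most one common neighbor.

**Lemma 4.** *$G_z$ is acyclic if and only if every block has a switch that is on, and no two switches that are on assign different values to a variable.*

*Proof.* A directed cycle must enter some switch through an input and leave through $x_1$ or $x_3$. It cannot enter through $v_2$, which is fed only by a root. In an off switch, $v_1$ reaches both exits and $v_3$ reaches neither. In an on switch, $v_1$ and $v_3$ reach $x_1$, and neither reaches $x_3$.

Suppose a cycle enters a switch through $v_3$. That switch is on, and the cycle leaves through $x_1$. It next enters a disagreeing switch through $v_3$, so that switch is also on.

A cycle that uses no $v_3$ cannot leave a switch through $x_1$. It therefore follows connection 1 around a block whose switches are all off.

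Conversely, two disagreeing on switches give a cycle, and so does a block that is entirely off. ∎

Thus an acyclic $G_z$ specifies a satisfying assignment of $\Phi$. If $R=1$ and $\Phi$ is uniquely satisfiable, exactly one $G_z$ is acyclic.

**The distributions.** Define

$$P_z=\prod_{\text{switches }o}F^{z_o}_\theta\ \prod_{\text{terminals }v}W_v.\tag{4}$$

This is a probability density *even when $G_z$ has cycles*. By (3), it can be sampled in three steps: draw all terminals independently and uniformly, draw each core given its inputs, and draw the inner vertices from the $W_v$. For rational $\theta$ this takes expected polynomial time. When $G_z$ is acyclic, (4) is a factorization according to $G_z$.

For nonadjacent $A,B$, let $\mathrm{Mis}(S)$ be the set of common neighbors $C$ such that $S$ is misleading for $A-C-B$ in $G_z$. The next lemma is proved in Section 2.8.

**Lemma 5.** *Put $r=\max(d,9)$. There are positive constants $\rho,\theta_0,m_0,\epsilon_0,\kappa$, depending only on $d$, such that the following hold under $P_z$ for every layout, every acyclic $G_z$, every $0<\theta\le\theta_0$ and every $|S|\le r$.*

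1. *Every assignment to at most $r+2$ variables has probability greater than $1/m_0$.*
2. *If $A,B$ are adjacent, then $\tau(A,B|S)>\epsilon_0$.*
3. *If $A,B$ are nonadjacent and $\mathrm{Mis}(S)\ne\emptyset$, then $\tau(A,B|S)>\kappa\theta^2$. In this case we even have $\tau(A,B|S)>\epsilon_0$, unless the pair is balanced and $\mathrm{Mis}(S)$ contains all its common neighbors.*

Put $\lambda_0=\kappa\theta_0^2/4$, and choose a rational $\theta$ with $\lambda\le\kappa\theta^2\le4\lambda$. For acyclic $G_z$, use (F3) to perturb the tables of $P_z$ to a distribution $P'_z$ for which $G_z$ is a perfect map. Take the perturbation so small that the strict inequalities of Lemma 5 persist, and that the laws of $N$ samples differ by at most $1/6$ in total variation. Then

$$(G_z,P'_z)\in\mathcal N(d,m_0,\epsilon_0,\lambda).$$

The reduction will never need to compute $P'_z$.

**Proposition 2.** *Let $G'$ be $\epsilon_0$-adequate for $(G_z,P'_z)$. Define $z'$ by declaring a switch on when $x_3\to x_1$ in $G'$. Then $G_{z'}$ is acyclic and equivalent to $G'$.*

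*Proof.* Let $A,B$ be nonadjacent in $G'$, with $B$ later in a topological order, and put $S=\mathrm{Pa}_{G'}(B)$. Then $|S|\le9$ and $\tau(A,B|S)\le\epsilon_0$. By Lemma 5(2), $A$ and $B$ are nonadjacent in $\Gamma$. Hence $\mathrm{Skel}(G')=\Gamma$.

A common neighbor of $A,B$ lies in $S$ exactly when it is a non-collider in $G'$. So $\mathrm{Mis}(S)$ is the set of common neighbors whose status differs between $G'$ and $G_z$. Lemma 5(3) and (B) now give two facts:

- every unshielded triple containing an inner wire vertex has the same status in $G'$ as in $G_z$;
- in $G'$, the common neighbors of a balanced pair are all colliders or all non-colliders.

By the first fact, $y_2\to v\leftarrow y_4$ in $G'$ for every wire. For each child $C$ of $v$ in $G_z$, the non-collider $y_2-v-C$ then forces $v\to C$. Every input and every junction receives a wire, so all their edges are oriented as in $G_z$. The non-colliders $v_1-x_1-y$ and $v_2-x_3-y$ orient the first edges of the wires leaving a core. The non-colliders along each wire then orient its middle edges.

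Thus $G'$ agrees with $G_z$ outside the cores, except possibly on the path $y_2-y_1-s-y_3-y_4$ through a root $s$. No edge enters this path from outside, and it contains no collider. Restoring its orientation therefore gives an equivalent DAG.

Finally, $G'$ orders each core linearly. For $k\in I_j$ and $i\notin I_j$, the vertex $x_k$ is a collider for $(v_j,x_i)$ exactly when $x_i$ precedes $x_k$. By the second fact, each $I_j$ is an interval. The directed path from $x_3$ to $v_3$ puts $x_3$ before $x_4$ and $x_5$. So the order is the off order or the on order, up to exchanging $x_1,x_2$ and exchanging $x_4,x_5$. The edges joining these two pairs are covered, and (F1) completes the proof. ∎

In particular, if $R=1$ and $\Phi$ is uniquely satisfiable, the network is $\zeta$-identifiable for every $\zeta\le\epsilon_0$.

### 2.7 Completion of the lower bound

The reduction does not know a satisfying assignment, so it does not know which $P_z$ to sample. It samples instead from $P_{\rm off}$, in which every switch is off. The corresponding graph is cyclic, but the distribution is close enough to the valid ones.

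**Proposition 3.** *There is a constant $K_2\ge1$ with the following property. Let $\Phi$ be satisfiable and $N\lambda\le t$. Suppose a learner returns an $\epsilon_0$-adequate DAG with probability at least $2/3$ on each $(G_z,P'_z)$ with $G_z$ acyclic. Then, on $N$ samples from $P_{\rm off}$, its output specifies a satisfying assignment with probability at least*

$$\tfrac14\big(1+e^{K_2t}/R\big)^{-k}.$$

*Proof.* Fix a satisfying assignment. In each block, independently, turn on one uniformly chosen switch among the $R$ whose option agrees with it. This gives a random $z$ with $G_z$ acyclic. Let $E$ be the event that the learner's output specifies a satisfying assignment. By Proposition 2 and Lemma 4, $E$ has probability at least $2/3-1/6=1/2$ under the mixture of the laws $P_z^{\otimes N}$.

Let $Z_o$ be the product, over the $N$ samples, of $F_\theta^{\rm on}/F_\theta^{\rm off}$ evaluated at switch $o$. Under $P_{\rm off}$, distinct switches are independent, so the $Z_o$ are independent with mean one. The ratio $F_\theta^{\rm on}/F_\theta^{\rm off}$ is $1+O(\theta)$ and has mean one. Hence

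$$\mathbb E Z_o^2\le\big(1+O(\theta^2)\big)^N\le e^{K_2t}.$$

The factors $W_v$ cancel in the likelihood ratio. The ratio of the mixture to $P_{\rm off}^{\otimes N}$ is therefore

$$Z=\prod_{\text{blocks}}\frac1R\sum_oZ_o,$$

where each sum runs over the $R$ eligible switches. Thus $\mathbb EZ^2\le(1+e^{K_2t}/R)^k$. By Cauchy–Schwarz,

$$\tfrac14\le\big(\mathbb E[Z\mathbf 1_E]\big)^2\le\mathbb EZ^2\cdot\Pr\nolimits_{\rm off}(E).\qquad∎$$

*Proof of Theorem 2(a).* Let $\gamma$ be as in (F4), and fix an integer $b_0\ge16K_2/\gamma$. Choose $c'$ so that $t\le c'\log n$ implies $8^{b_0t}\le\sqrt n$. Choose $K'$ so that

$$2K_18^{b_0t}e^{-K't}\le\gamma/4\qquad\text{for all }t\ge1.$$

Suppose the learner exists, and let $\Phi$ be uniquely satisfiable with $M$ clauses, where $M$ is large. The integer sequence $\lfloor n/(K_18^{b_0t(n)})\rfloor$ is $\Omega(\sqrt n)$. It increases by at most one at each step, because $t$ is nondecreasing. It therefore equals $M$ for some $n=O(M^2)$.

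Use this $n$, with $R=1$ and $b=b_0t(n)\le M$. The layout fits into $n$ vertices, and its unique acyclic network is $\zeta$-identifiable. Since $n\le2K_18^{b_0t}M$, the learner's time bound is at most $e^{\gamma M/4}$. Since $k\le2M/b$,

$$\big(1+e^{K_2t}\big)^k\le e^{4K_2M/b_0}\le e^{\gamma M/4}.$$

Run the learner $O(e^{\gamma M/4})$ times on $\Gamma$ and fresh samples from $P_{\rm off}$, cutting off each run at its time bound. Check each assignment obtained. By Proposition 3, this finds the solution of $\Phi$ with probability $2/3$, in time $e^{\gamma M/2}\mathrm{poly}(M)$. That contradicts (F4). ∎

*Proof of Theorem 2(b).* Given any 3-CNF with $M$ clauses, take $b=1$, $R=M^2$ and $n=8K_1M^3$. With $c'=1/(4K_2)$, we have $e^{K_2t}\le M$ for large $M$. If the formula is satisfiable, a single run on samples from $P_{\rm off}$ finds a solution with probability at least

$$\tfrac14(1+1/M)^{-M}\ge\frac1{4e}.$$

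Solutions can be checked, so a polynomial-time learner would put 3-SAT in $\mathsf{RP}$. ∎

*Proof of Corollary 3.* For the upper bound, apply Theorem 1(a) with $\delta=1/3$. Take $N$ to be a large multiple of the stated quantity. Then the exponential factor in (1) is at most $\sqrt T$. So is the polynomial factor, when $a$ is large.

For the lower bound, consider first the $\binom n2$ networks with uniform marginals and a single edge of correlation $1/2$. After adjusting $m_0$ and $\epsilon_0$, they are identifiable members of the class. Each has divergence at most $\log2$ from the uniform distribution, so Fano's inequality gives $N=\Omega(\log n)$.

Now put $t=\lfloor c''\log(n/\log T)\rfloor$, where $c''=\min(c',1/K')$. This sequence is nondecreasing, and it is positive when $a$ is large. It satisfies $T\le\exp(ne^{-K't})$. Suppose a successful learner uses a sufficiently small multiple of the stated quantity. By the Fano bound, the $\log n$ term accounts for at most half of its sample size. Hence $N\le t/\lambda$, contradicting Theorem 2(a). ∎

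### 2.8 Proofs of the technical lemmas

*Proof of Lemma 2.* Put $u=\sqrt{\log(n/\delta)/N}$, so that $nu\le1$. With probability $1-\delta/16$, all empirical marginals on at most $d+1$ variables have error $O(u)$. Fix such a sample. Number the vertices topologically, and let $\Pi_i=\mathrm{Pa}_G(i)$. Define

$$r_i(x)=\frac{Q(x_i\mid x_{\Pi_i})}{P(x_i\mid x_{\Pi_i})}-1,\qquad \tilde r_i(x)=\frac{\hat P(x_i,x_{\Pi_i})}{P(x_i,x_{\Pi_i})}-\frac{\hat P(x_{\Pi_i})}{P(x_{\Pi_i})}.$$

Then $|r_i|=O(u)$ and $|r_i-\tilde r_i|=O(u^2)$. For $x$ drawn from $P$, the $r_i$ are martingale differences. So $Z_j=\prod_{i\le j}(1+r_i)$ has mean one and variance at most $(1+O(u^2))^n-1=O(nu^2)$. Moreover,

$$\frac QP-1-\sum_jr_j=\sum_j(Z_{j-1}-1)\,r_j.$$

The summands on the right are orthogonal, so their sum has $L^2(P)$-norm $O(nu^2)=O(u)$. For every event $E$ it follows that

$$Q(E)-P(E)=\sum_i\mathbb E_P[\mathbf 1_E\tilde r_i]+O(u).\tag{5}$$

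The sum in (5) is the empirical mean of $g=\sum_ig_i$, where

$$g_i=P(E\mid X_i,X_{\Pi_i})-P(E\mid X_{\Pi_i}).$$

These functions do not depend on the sample. By the local Markov property they are martingale differences, so they are centered and orthogonal. Each is a difference of nested conditional expectations of $\mathbf 1_E$, so $\mathbb Eg_i^2=\mathbb E[\mathbf 1_Eg_i]$. Therefore

$$\mathbb Eg^2=\mathbb E[\mathbf 1_Eg]\le(\mathbb Eg^2)^{1/2},$$

and $\mathbb Eg^2\le1$. Also $|g|\le n$. Apply Bernstein's inequality and a union bound over the $O(n^{d+1})$ events defining $\Delta$. With probability $1-\delta/16$, all these empirical means are $O(u+nu^2)=O(u)$. ∎

*Proof of Lemma 5.* **Reduction to finitely many cases.** Put $Y=\{A,B\}\cup S$, and let $Y^+$ be $Y$ together with the neighbors of $A$ and $B$. To compute the marginal on $Y$ from (4), first delete every $W_v$ whose inner vertices avoid $Y^+$. This is allowed by (3). Then delete every switch factor whose core avoids both $Y^+$ and the starting points of the retained wires. This is allowed because the factor is a conditional density.

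A bounded number of factors remain, including all factors that contain an edge at $A$ or $B$. Up to relabeling, there are thus only finitely many possible marginals, viewed as functions of $(\rho,\theta)$. Each is analytic and positive near $(0,0)$. This gives part 1 and makes all estimates below uniform in the layout.

**Expansion of the density.** Write the logarithm of the retained product as

$$\rho\Lambda_1+\rho^2\Lambda_2+O(\rho^3).$$

Here $\Lambda_1$ is the sum of $w_{CC'}X_CX_{C'}$ over the retained edges. Suppose $A,B$ are nonadjacent. We claim that the part of the multilinear polynomial $\Lambda_2$ involving both variables is

$$-X_AX_B\sum_{C\text{ collider}}\phi_C.\tag{6}$$

There are three kinds of factor to check.

- An inner vertex or terminal $C$ has density $1+\rho X_C\mu_C$, where $\mu_C$ is the weighted sum of its parents. It contributes $-\mu_C^2/2$ to $\Lambda_2$, in agreement with (6).
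- The second-order term of $\log F$ involves only core variables, which are pairwise adjacent. It contributes nothing. This agrees with (6) at $\theta=0$, by (B).
- The unperturbed conditional densities in a switch are $f_i=1+\rho x_i\mu_i+O(\rho^2)$, where $\mu_i$ uses the unperturbed weights. Perturbing $f_i$ adds
$$\theta\rho\,x_iv_j-\theta\rho^2v_j\mu_i-\tfrac12\theta^2\rho^2+O(\rho^3)$$
to the logarithm. Only one edge into $x_i$ is perturbed, so this accounts exactly for the change in (6).

Averaging over the variables outside $Y$, the logarithm of the marginal density is

$$\rho\,\mathbb E\Lambda_1+\rho^2\big(\mathbb E\Lambda_2+\tfrac12\operatorname{Var}\Lambda_1\big)+O(\rho^3).$$

The mean and variance are taken under the uniform distribution with $X_Y$ fixed. Up to a constant, the variance is $\sum_{C\notin Y}\big(\sum_{C'\in Y}w_{CC'}X_{C'}\big)^2$.

**The log-odds ratio.** For an assignment $s$ to $S$, put

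$$J=\frac14\sum_{a,b=\pm1}ab\,\log P_z(A=a,B=b,S=s).$$

This extracts the terms involving both $X_A$ and $X_B$. For adjacent vertices, $J=\rho w_{AB}+O(\rho^2)$. For nonadjacent vertices,

$$J=\rho^2\Big(\sum_{C\notin S}\phi_C-\sum_{C\text{ collider}}\phi_C\Big)+O(\rho^3)=\pm\rho^2\sum_{C\in\mathrm{Mis}(S)}\phi_C+O(\rho^3).$$

The last equality holds because all common neighbors of a pair have the same status. By analyticity, these expansions may be differentiated in $\theta$.

Consider a case in which the lemma asserts $\tau>\epsilon_0$. The leading coefficient at $\theta=0$ is, up to sign, an edge weight, a single $\phi_C$, or a nonempty proper subsum in (B). It is nonzero. In the remaining case, the leading coefficient is $\pm\theta$.

There are finitely many cases. We can therefore fix a small rational $\rho$ such that, at $\theta=0$, we have $J\ne0$ in the former cases and $\partial J/\partial\theta\ne0$ in the latter. For sufficiently small $\theta_0$ and all $0<\theta\le\theta_0$, this gives $|J|=\Omega(1)$ and $|J|=\Omega(\theta)$ respectively.

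Finally, let $p$ be the table of $(A,B,S)$, and let $p^*(a,b,s)=p(a,s)p(b,s)/p(s)$. Then $\tau=H(p\|p^*)$ and $J(p^*)=0$. All entries of both tables are at least $m_0^{-2}$, so $|J(p)|\le m_0^2\|p-p^*\|_\infty$. Pinsker's inequality gives $\tau\ge2J^2/m_0^4$, which proves parts 2 and 3. ∎

## 3. Discussion

### 3.1 Relation to earlier work

**Scores that become easier with data.** The property sought in [BS13, BS15] is attainable at the optimal rate. Give $G'\in\mathcal G^d$ the score $-|E(G')|$ if all its local statements pass at level $\min(\epsilon,\zeta)$, and $-\infty$ otherwise. This is a version of the sparsity score of Raskutti and Uhler [RU18]. On the event used in Theorem 1(a), $G$ has finite score, and the skeleton of every DAG with finite score contains $\mathrm{Skel}(G)$. So all maximizers are adequate, and our algorithm finds an exact maximizer in time (1). By Theorem 2, no score with adequate maximizers admits a faster rate.

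Edge strength alone gives no such speed-up. By [BS13, Theorem 1], with the other parameters fixed, $\tilde O(n^2)$ samples suffice for every SparsityBoost maximizer to have no false edges and divergence at most $\zeta$, with high probability. Take $N=n^a$ for any integer $a\ge3$, and apply Theorem 2(a) with $\lambda=1/N$ and $t=1$. Under rETH, maximizing that score takes time $e^{\Omega(n)}$ in the worst case at each such sample size. For a fixed network, more data eventually makes learning easy, but the amount needed is set by $\lambda$.

**Faithfulness and hardness.** Kalisch and Bühlmann [KB07] analyzed PC in high dimensions under strong faithfulness. Raskutti and Uhler [RU18] showed that exhaustive search succeeds under weaker assumptions, which suggested a statistical–computational trade-off. Corollary 3 establishes such a trade-off and determines its order. The large-sample hardness theorem of [CHM04] uses distributions generated with hidden variables. Our networks have a perfect map, and they become easy with enough data.

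**Ideas used in the algorithm.** Searching over corrections to test outcomes appears in [HPS26], for $k$ adversarial errors and with running time $n^{2k+O(1)}2^{n(k+O(1))}$. Enumeration of ambiguous triples appears in [JCES26]. Choosing the most nearly independent separator follows [Ram16]. The symmetrized divergence in (2) is a standard device in testing Ising models [DDK18]. The use of noisy predictions to accelerate exponential-time search is studied in [BDS26].

**Other trade-offs between time and data.** These go back to [DGR00] and have usually rested on cryptographic or average-case assumptions, as in [BR13]. Blanc, Koch, Strassle and Tan [BKST25] obtained trade-offs from worst-case assumptions, for concept classes built for the purpose. Proposition 3 shares their idea of running a learner on data from outside its class and paying for the chance that the data look valid. Grouping clauses into blocks is a standard technique in ETH lower bounds.

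### 3.2 Open problems

Our bounds match up to a constant factor in the sample size. We have not determined the sharp constant multiplying $N\lambda$ in the running time. The lower bound uses in-degree six, so in-degrees two through five remain open. Finally, we treated the edge strength as constant, which makes the skeleton cheap to learn. When edges are as weak as orientations, errors in the skeleton interact with the search, and the shape of the trade-off may change.
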